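\documentclass[11pt,a4paper]{article}

\usepackage{amssymb}
\usepackage{amsmath, amsthm}
\usepackage{geometry}

\def\RR{{\bf R}}

\numberwithin{equation}{section}

\newtheorem{Thm}{Theorem}
\newtheorem{Prop}[Thm]{Proposition}
\newtheorem{Lem}[Thm]{Lemma}
\newtheorem{Cor}[Thm]{Corollary}

\title{On the adaptivity of integral uncrossing\\ for skew-supermodular functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Hirai showed that a dual solution of a skew-supermodular cut-covering LP
can be uncrossed in strongly polynomial time, given an evaluation oracle.
This note shows that the oracle calls cannot be parallelized
if integer solutions are to stay integer, as they do under uncrossing.
On $n$ vertices, every randomized algorithm that turns an integer dual solution
into an integer laminar one of no smaller value,
with polynomially many evaluations per round, needs $\Omega(n/\log^2 n)$ rounds.
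This holds already for inputs that are laminar apart from one cut of unit weight,
and for them it is tight up to a logarithmic factor.
For Karzanov's cross-closed families, which include the $\{0,1\}$-valued case,
we solve all such inputs in polylogarithmically many rounds.
Hence, within this class of inputs, the general problem has no reduction
of polynomial size and polylogarithmic depth to the cross-closed one.
\end{abstract}

\section{Introduction}
Let $V$ be a set of $n$ elements, and let ${\cal S}(V)$ be the set of its partitions
into two nonempty parts. We name a partition by either of its parts.
A set $X$ {\em splits} $A$ if $A \cap X$ and $A \setminus X$ are both nonempty,
and $X$ {\em crosses} $Y$ if it splits both $Y$ and $V \setminus Y$.
A family without crossing pairs is {\em laminar}.
A crossing pair $X,Y$ has two {\em resolutions},
$(X \cap Y, X \cup Y)$ and $(X \setminus Y, Y \setminus X)$.
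Given $f:{\cal S}(V) \to \RR_+$, we call a resolution $(X',Y')$ {\em legal} if
\[
f(X) + f(Y) \leq f(X') + f(Y'),
\]
and we call $f$ {\em skew-supermodular} if every crossing pair has a legal resolution.

Let $G = (V,E)$ be a graph with edge-costs $a:E \to \RR_+$,
and let $\delta X$ be the cut defined by $X$.
A {\em solution} (of the dual of the cut-covering LP) is a function
$\lambda:{\cal S}(V) \to \RR_+$ with
$\sum_{X: e \in \delta X} \lambda(X) \leq a(e)$ for all $e \in E$.
Its {\em value} is $\sum_X \lambda(X) f(X)$, and it is {\em laminar} if its support is.
An {\em uncrossing} moves the weight $\min\{\lambda(X),\lambda(Y)\}$
from a crossing pair $X,Y$ of the support to a legal resolution.
The result is a solution of no smaller value, and it is integer if $\lambda$ is.
Thus every uncrossing procedure solves the following problem.
\begin{description}
	\item[Laminarization problem]
	\item[Input:] $G$, $a$, an integer solution $\lambda$, and an evaluation oracle for $f$.
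	\item[Output:] A {\em laminarization} of $\lambda$, that is,
	an integer laminar solution whose value is at least that of $\lambda$.
\end{description}
The output may be found by any method; it need not arise from uncrossings.
An {\em insertion instance} is an input with $\lambda = \lambda_0 + \chi_X$,
where $\lambda_0$ is an integer laminar solution and $\chi_X$ is the unit vector of one partition $X$.

The number of uncrossings has been studied through a game of
Hurkens, Lov\'asz, Schrijver and Tardos~\cite{HLST}.
In its symmetric form, Red replaces a crossing pair of a family by a legal resolution,
Blue puts one member of the pair back, and Red wins when the family is laminar.
Karzanov~\cite{Kar96} treated {\em cross-closed} families ${\cal S} \subseteq {\cal S}(V)$,
in which every crossing pair has a resolution inside ${\cal S}$.
Here $f$ is the indicator function of ${\cal S}$, and the input is supported on ${\cal S}$.
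This covers the $\{0,1\}$-valued skew-supermodular functions, whose supports are cross-closed.
He proved that Red wins from $m$ sets in $O(n^4 m)$ iterations;
Rizhenko~\cite{Riz24} reports an improvement of this bound to $O(\max\{n^2,nm\})$.
Hirai~\cite{Hir16} proved the bound $O(n^3 m)$ for all skew-supermodular functions
given by an evaluation oracle, and deduced a strongly polynomial uncrossing algorithm.
He left open whether his setting can be reduced to Karzanov's.

All these procedures are sequential.
Anari and Vazirani~\cite{AV20} uncross tight odd sets of the matching polytope in parallel,
but they only seek the maximal sets of a laminar family and carry no weights.
We ask whether Hirai's algorithm can be improved to a parallel one.
Following Karp, Upfal and Wigderson~\cite{KUW88},
we let an algorithm evaluate $f$ in {\em rounds}:
the sets evaluated in a round may depend only on the answers of earlier rounds,
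and all other computation is free.
Our main result is a nearly linear lower bound.
\begin{Thm}\label{thm:lower}
	There is a constant $c_0 > 0$ such that the following holds for all even $n \geq 4$ and all $q \geq n$.
	Suppose that a randomized algorithm makes at most $T$ rounds of at most $q$ evaluations,
	and finds a laminarization with probability at least $1/2$
	for every skew-supermodular insertion instance on $n$ vertices. Then
	\[
	T \geq \frac{c_0\, n}{\log n \log q} - 2.
	\]
	This remains true if $G$ is a fixed series-parallel graph with unit costs,
	$\lambda$ is fixed, and $f$ takes values in $\{0,1,\ldots,n-1\}$.
\end{Thm}
On the other hand, $O(n/\log q)$ rounds suffice for insertion instances (Proposition~\ref{prop:upper}).
The cross-closed case turns out to be exponentially easier.
\begin{Thm}\label{thm:upper}
	For every insertion instance of a cross-closed family,
	a laminarization can be found deterministically
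	in $O(\log^{21} n)$ rounds of $O(n^2)$ membership queries.
\end{Thm}
We have not tried to optimize the exponent.

We know of no earlier lower bound on the number of rounds for uncrossing.
The closest results concern other oracle problems.
Chakrabarty, Graur, Jiang and Sidford~\cite{CGJS22} proved that
submodular function minimization needs $\Omega(n/\log n)$ rounds,
using functions of exponential range.
Laminarization asks for no optimum,
and for a supermodular function uncrossing needs no evaluation at all.
It is closer to finding a maximal independent set of an independence system,
where a greedy algorithm succeeds in any order.
That problem, however, can be solved in $O(\sqrt{n})$ randomized rounds~\cite{KUW88},
so a different hard problem is needed for Theorem~\ref{thm:lower}.

Section~\ref{sec:proof} proves the two theorems.
Section~\ref{sec:implications} gives the consequences for the game and for Hirai's question,
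together with the nearly matching upper bounds.
It also shows that integrality is essential to our example:
inputs of that shape become easy if a half-integer output is accepted.

\section{Proofs}\label{sec:proof}
Paragraphs 1 and 2 prove Theorem~\ref{thm:lower}.
Paragraphs 3 to 6 prove Theorem~\ref{thm:upper}.

\paragraph{1.}
We begin by encoding an abstract greedy process in a skew-supermodular function.
For $x \in \{-,0,+\}^r$, let $|x|$ be the number of nonzero entries,
and call $x$ {\em full} if $|x| = r$.
A set ${\cal X} \subseteq \{-,0,+\}^r$ is {\em extendable} if it contains the zero vector and,
whenever $x \in {\cal X}$ and $x_i = 0$,
it contains at least one of the two vectors obtained by changing $x_i$ to $+$ or $-$.
No monotonicity is assumed.

Let $n = 2r+2$ and $V = \{s,t,u_1,v_1,\ldots,u_r,v_r\}$.
Let $G$ consist of the edge $st$ and the $r$ paths $s u_i v_i t$, with unit costs.
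Put
\[
X = \{s,u_1,\ldots,u_r\}, \qquad Y_i = \{u_i,v_i\}, \qquad
\lambda = \chi_X + \sum_{i=1}^r \chi_{Y_i}.
\]
These $r+1$ cuts are edge-disjoint and the $Y_i$ are disjoint, so this is an insertion instance.
For a sign vector $x$, put
\[
X(x) = (X \cup \{v_i \mid x_i = +\}) \setminus \{u_i \mid x_i = -\}.
\]
Call a partition {\em long} if it separates $s$ and $t$, and name it by the part containing $s$.
Call it {\em short} otherwise, and name it by the part avoiding $s$ and $t$.
Given ${\cal X}$, define $f$ on long $A$ and short $B$ by
\[
f(A) = \begin{cases} 1 & \mbox{if $A = X(x)$ for some $x \in {\cal X}$},\\ 0 & \mbox{otherwise}, \end{cases}
\qquad
f(B) = \begin{cases} n-1 & \mbox{if $B = Y_i$ for some $i$},\\ n - |B| & \mbox{otherwise}. \end{cases}
\]
An evaluation of $f$ costs at most one membership query to ${\cal X}$.
\begin{Lem}\label{lem:encode}
	If ${\cal X}$ is extendable, then $f$ is skew-supermodular,
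	and the support of every laminarization of $\lambda$ has exactly one long member,
	which is $X(x)$ for a full vector $x \in {\cal X}$.
\end{Lem}
\begin{proof}
	Every short $B$ satisfies $2 \leq f(B) \leq n-1$ and
	\begin{equation}\label{eqn:mono}
	f(B') \geq n - |B| + 1 \geq f(B) \quad (\emptyset \neq B' \subsetneq B).
	\end{equation}
	Consider a crossing pair.
	If both members are long, their two differences are short,
	and hence form a legal resolution.
	If both are short, the differences are legal by (\ref{eqn:mono}).
	Let $A$ be long and $B$ short.
	If $B$ is none of the $Y_i$, then $f(A \cap B) \geq f(B) + 1 \geq f(B) + f(A)$.
	If $f(A) = 0$, then $f(A \cap B) \geq f(B) + f(A)$ as well.
	In both cases $(A \cap B, A \cup B)$ is legal.
	There remains the case of $B = Y_i$ and $A = X(x)$ with $x \in {\cal X}$.
	Since they cross, $x_i = 0$.
	The two resolutions consist of $\{u_i\},X(x^+)$ and of $X(x^-),\{v_i\}$,
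	where $x^{\pm}$ is $x$ with $x_i$ changed to $\pm$.
	Singletons have the same value as $Y_i$, and one of $x^+,x^-$ is in ${\cal X}$.
	So one resolution is legal.

	An integer solution is a family of edge-disjoint cuts.
	It has at most one long member, because of the edge $st$.
	A short set meeting $Y_i$ uses two of the three edges of the $i$-th path,
	so no two short members meet the same $Y_i$.
	The value of $\lambda$ is $r(n-1)+1$.
	To reach it, the family must have $r$ short members, one inside each $Y_i$,
	and a long member $X(x)$ with $x \in {\cal X}$.
	If $x_i = 0$, then $X(x)$ uses the edge $u_iv_i$.
	The short member inside $Y_i$ is then $Y_i$ itself, which crosses $X(x)$.
	Hence $x$ is full if the family is laminar.
\end{proof}

\paragraph{2.}
We next show that a full vector of an extendable set is hard to find.
As in~\cite{KUW88,CGJS22}, we use independent random layers, of which a round reveals only one.
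The difficulty is that ${\cal X}$ has to be extendable in {\em every} order of the coordinates.
Our layers are therefore not blocks of coordinates.
They are random lists that contain all patterns on all supports of a given size,
a classical device (see~\cite{KS73}).

Put
\[
d = \lceil \log_2 (20 r^2 q) \rceil, \qquad
K = d\,(1 + \lceil \log_2 (r+1) \rceil), \qquad
J = \lfloor r/K \rfloor.
\]
We prove that $T \geq J-1$.
This gives Theorem~\ref{thm:lower}, since $K = O(\log n \log q)$.
We may assume $J \geq 2$, and hence $r \geq 3$.

For $j = 0,1,\ldots,J-1$, let $D_j$ be a list of $2r \cdot 2^{jK}$ full vectors,
all chosen independently and uniformly.
A {\em conflict} between $x$ and a full vector $w$ is an index $i$ with $x_i = -w_i$.
Define
\[
j(x) = \min \{ \lfloor |x|/K \rfloor, J-1 \}, \qquad \tau(x) = |x| - j(x) K.
\]
Let ${\cal X}$ consist of the vectors $x$ that satisfy both of the following, where $j = j(x)$:
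\begin{itemize}
	\item[(X1)] some member of $D_j$ has no conflict with $x$;
	\item[(X2)] if $j \geq 1$, some member of $D_{j-1}$ has at most $\tau(x)$ conflicts with $x$.
\end{itemize}

Let ${\cal E}$ be the event that (X1) holds for all $x$ with $\tau(x) = 0$.
For one such $x$, it fails with probability $(1-2^{-jK})^{2r \cdot 2^{jK}} \leq e^{-2r}$.
Thus $\Pr[{\cal E}] \geq 1 - 3^r e^{-2r} \geq 9/10$.

If ${\cal E}$ occurs, then ${\cal X}$ is extendable.
Clearly it contains the zero vector.
Let $x \in {\cal X}$, $x_i = 0$, and $j = j(x)$.
Take $w \in D_j$ as in (X1), and let $x'$ be $x$ with $x_i$ changed to $w_i$.
If $j(x') = j$, then $w$ witnesses (X1) for $x'$,
and (X2) persists because $\tau$ grows by one.
If $j(x') = j+1$, then $\tau(x') = 0$;
now (X1) holds by ${\cal E}$, and $w$ witnesses (X2).

At the same time, ${\cal X}$ is sparse. For every fixed $x$ with $j = j(x) \geq 1$,
\begin{equation}\label{eqn:sparse}
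\Pr[x \in {\cal X}] \leq 2r \cdot 2^{-d} \leq \frac{1}{10 r q}.
\end{equation}
Indeed, if $\tau(x) \geq d$, then (X1) has probability at most
$2r \cdot 2^{jK} \cdot 2^{-|x|} \leq 2r \cdot 2^{-d}$.
If $\tau(x) < d$, there are at most $(r+1)^d$ possible sets of conflicts in (X2).
So (X2) has probability at most
\[
2r \cdot 2^{(j-1)K} \cdot (r+1)^d \cdot 2^{-|x|} \leq 2r \cdot 2^{-K} (r+1)^d \leq 2r \cdot 2^{-d}.
\]

Suppose that an algorithm as in Theorem~\ref{thm:lower} has $T \leq J-2$.
By Lemma~\ref{lem:encode}, it yields an algorithm that makes $T$ rounds of at most $q$ membership queries
and names a full vector, which belongs to ${\cal X}$ with probability at least $\Pr[{\cal E}]/2 > 1/10$.
(If the original algorithm exceeds its limits or gives no full vector, we stop it and name any full vector.)
Fix its random bits so that this probability still exceeds $1/10$.
Regard the named vector as the only query of round $T+1$.

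Call a query $x$ of round $h$ {\em premature} if $j(x) \geq h$.
The named vector is premature, since $J-1 \geq T+1$.
Consider the modified run in which premature queries are answered by ``no''
and all other queries are answered correctly.
In this run, the queries of round $h$ are determined by the lists $D_j$ with $j \leq h-2$.
Whether a premature query $x$ of round $h$ belongs to ${\cal X}$
is determined by $D_{j(x)-1}$ and $D_{j(x)}$, which are independent of those lists.
There are at most $Tq+1 \leq rq$ queries.
By (\ref{eqn:sparse}), with probability at least $9/10$
no premature query of the modified run belongs to ${\cal X}$.
In that event the modified run is the true run, and the named vector is not in ${\cal X}$.
This contradiction proves Theorem~\ref{thm:lower}.

\paragraph{3.}
We turn to Theorem~\ref{thm:upper}, and first reduce it to the case of disjoint sets.
Let $(X',Y')$ be either resolution of a crossing pair $X,Y$.
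Then $X'$ and $Y'$ cross neither each other nor $X$ nor $Y$.
We also need the following standard fact.
\begin{itemize}
	\item[(C)] Every $Z$ crosses at most as many of $X',Y'$ as of $X,Y$.
\end{itemize}
To see this, we may assume $(X',Y') = (X \cap Y,X \cup Y)$ by complementing $Y$.
If $Z$ crosses both, it splits $X \cap Y$ and $V \setminus (X \cup Y)$, and so crosses $X$ and $Y$.
Suppose that $Z$ crosses $X \cap Y$ but neither $X$ nor $Y$.
Then it splits neither of the intersecting sets $V \setminus X$ and $V \setminus Y$,
and hence does not split their union, a contradiction.
The case of $X \cup Y$ follows by complementing both $X$ and $Y$.

Let $\lambda = \lambda_0 + \chi_X$ be an insertion instance, and let ${\cal L}$ be the initial support of $\lambda_0$.
We keep a list of {\em pieces} of unit weight, starting with $X$ alone.
To {\em use} a set $Y \in {\cal L}$ that crosses a piece $Z$
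is to lower $\lambda_0(Y)$ by one and to replace $Z$ by the two members of a resolution of $Z,Y$, legal or not.
By (C) and induction, the pieces form a laminar family,
and each member of ${\cal L}$ crosses at most one piece.
Moreover, a member that crosses no piece, in particular a used one, never crosses a piece again.
Hence $\lambda_0$ stays nonnegative.
Neither resolution increases the load of an edge,
so $\lambda_0$ and the pieces always form a solution, of unchanged total weight.
At most $n$ members of ${\cal L}$ cross $X$,
as a laminar family has at most $n$ members without a singleton part.

Now let ${\cal S}$ be cross-closed, and let $\lambda$ be supported on ${\cal S}$.
It suffices to reach a state in which all pieces belong to ${\cal S}$ and none crosses a member of ${\cal L}$.
We may assume $n \geq 4$. Put $L = \lceil \log_2 n \rceil \geq 2$.
The essential situation is the following.
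\begin{itemize}
	\item[($*$)] $Z \in {\cal S}$ splits each of the pairwise disjoint sets $Y_i \in {\cal S}$ $(i \in I)$,
	and there are $s \in Z$ and $t \notin Z$ outside all of them.
\end{itemize}
Put $U_i = Y_i \cap Z$ and $W_i = Y_i \setminus Z$.
For $P \subseteq I$, write $U_P$ and $W_P$ for the unions of these sets over $i \in P$.
For disjoint $P,Q \subseteq I$, let
\[
Z[P,Q] = (Z \cup W_P) \setminus U_Q.
\]
Call $(P,Q)$ {\em admissible} if $Z[P,Q] \in {\cal S}$. Its {\em size} is $|P|+|Q|$.
\begin{Lem}\label{lem:star}
	In situation {\rm ($*$)} with $\rho = |I| \geq 1$,
	an admissible pair of positive size $\Omega(\rho/L^{11})$
	can be found in $O(L^8)$ rounds of $O(\rho^2)$ queries.
\end{Lem}
Let us derive Theorem~\ref{thm:upper} from this lemma.
Suppose that a piece $Z \in {\cal S}$ crosses $p \geq 1$ members of ${\cal L}$.
These members correspond to the edges of a tree (see~\cite[Section 13.4]{Schrijver}).
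The edges at a centroid of the tree give pairwise disjoint sets $Y_0,Y_1,\ldots,Y_r$.
Every other member has a part inside the set $Y_i$ of its branch,
and each branch contains at most $p/2$ of them.
Taking $s,t \in Y_0$, we are in situation ($*$) with $I = \{1,\ldots,r\}$.

First query all $U_i$ and $W_i$.
If $W_i \notin {\cal S}$, then cross-closedness gives $U_i, Z \cup Y_i \in {\cal S}$.
If $U_i \notin {\cal S}$, it gives $Z \setminus Y_i, W_i \in {\cal S}$.
In either case we use $Y_i$ with this resolution, update $Z$, and delete $i$ from $I$.
This preserves ($*$) and the other sets $U_j,W_j$, so no new query is needed.
Thus we may assume that all $U_i,W_i$ are in ${\cal S}$.

Next take $(P,Q)$ from Lemma~\ref{lem:star}.
Use the $Y_i$ with $i \in P$ by the first resolution, and those with $i \in Q$ by the second.
The intermediate pieces may lie outside ${\cal S}$.
The resulting ones are $Z[P,Q]$, $U_i$ $(i \in P)$ and $W_i$ $(i \in Q)$, and these belong to ${\cal S}$.
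Situation ($*$) holds again for $Z[P,Q]$ and $I \setminus (P \cup Q)$.
After $O(L^{12})$ repetitions, $I$ is empty.
If $Y_0$ still crosses a piece, we use it with a resolution inside ${\cal S}$.

Now no piece crosses any $Y_i$.
A piece crossing a member inside $Y_i$ splits $Y_i$, and hence does not split $V \setminus Y_i$.
So it crosses no member of another branch.
Thus, in $O(L^{20})$ rounds, $Z$ has been replaced by pieces of ${\cal S}$
that each cross at most $p/2$ members of ${\cal L}$.
Different pieces cross disjoint subfamilies of ${\cal L}$,
so they can be treated simultaneously with $O(n^2)$ queries per round.
After $O(L)$ such halvings we are done.

\paragraph{4.}
We prepare two tools for Lemma~\ref{lem:star}.
Call a pair $(P,Q)$ of nonempty, not necessarily disjoint, subsets of $I$ a {\em switch}
if $W_P \cup U_Q \in {\cal S}$.
For example, $(\{i\},\{i\})$ is a switch. The first tool is a pair of rules.
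\begin{itemize}
	\item[(A)] Let $(P,Q)$ be admissible, and let $(P',Q')$ be a switch
	with $(P' \cup Q') \cap (P \cup Q) = \emptyset$.
	Then $(P \cup P',Q)$ or $(P,Q \cup Q')$ is admissible.
	\item[(B)] Let $(P,Q)$ and $(P',Q')$ be admissible, with $P \setminus P'$ and $Q' \setminus Q$ nonempty.
	If $(P \cup P', Q \cap Q')$ is not admissible, then $(P \setminus P', Q' \setminus Q)$ is a switch.
\end{itemize}
For (A), the set $Z[P,Q]$ crosses $W_{P'} \cup U_{Q'}$, because it splits this set and separates $s$ from $t$.
Their union is $Z[P \cup P',Q]$, and the first minus the second is $Z[P,Q \cup Q']$.
For (B), the union of $Z[P,Q]$ and $Z[P',Q']$ is $Z[P \cup P',Q \cap Q'] \notin {\cal S}$.
So neither set contains the other, they cross, and their differences belong to ${\cal S}$.
One of the differences is $W_{P \setminus P'} \cup U_{Q' \setminus Q}$.
Note that replacing $Z$ by $V \setminus Z$ exchanges the two components of admissible pairs and of switches.
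This is the symmetry referred to below.

The second tool is a {\em tournament}.
It starts with $N$ objects of weight at least $k_0$, where $1 \leq N \leq n$.
At stage $i = 0,1,\ldots$ there are $N_i$ objects of weight at least $k_i = (2-1/L)^i k_0$.
If $N_i < L$, it stops.
Otherwise it forms $\lfloor N_i/2 \rfloor$ disjoint pairs of objects.
Each pair plays a {\em match}, which produces either an object of weight at least $k_{i+1}$
or a {\em report} of weight at least $k_i/L$.
If at least a fraction $1/L$ of the matches produce reports, the tournament stops.
Otherwise the produced objects enter the next stage. We claim:
\begin{itemize}
	\item[(T)] Matches are played in at most $L$ stages.
	The tournament ends with an object of weight at least $N k_0/(64L)$,
	or with reports from its last stage of total weight at least $N k_0/(256 L^2)$.
\end{itemize}
Indeed, $(1-1/L)^2 N_i/2 \leq N_{i+1} \leq N_i/2$.
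This bounds the number of stages, and shows that
\[
N k_0 \geq N_i k_i \geq (1-1/L)^{3L} N k_0 \geq N k_0/64.
\]
If $N_i < L$, the first alternative follows.
If the tournament stops with reports, there are at least $N_i/(4L)$ of them, and the second follows.

\paragraph{5.}
A {\em linked system} consists of two families ${\cal P},{\cal Q}$, its {\em sides},
of nonempty subsets of $I$, its {\em blocks},
such that all blocks are pairwise disjoint and every $(P,Q) \in {\cal P} \times {\cal Q}$ is a switch.
The {\em mass} of a family of blocks is the sum of their sizes.
In this paragraph we find a large admissible pair, or a linked system with two sides of large mass.

By (A), $(\{i\},\emptyset)$ or $(\emptyset,\{i\})$ is admissible for each $i \in I$.
This proves Lemma~\ref{lem:star} if $\rho < 4L$, so let $\rho \geq 4L$.
By symmetry, assume that $(\{i\},\emptyset)$ is admissible for at least half of the indices.
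We run a tournament whose objects are disjoint sets $P$ with $(P,\emptyset)$ admissible, of weight $|P|$.
It starts with $N = \lfloor \rho/(4L) \rfloor$ singletons and $k_0 = 1$.
All other indices form a {\em pool}, which stays disjoint from the objects.

The match between $P$ and $P'$ at stage $i$ is as follows. Put $h = \lceil k_i \rceil$.
Query $(P \cup P',\emptyset)$, and $(P,\{j\})$ for all $j$ in the pool.
If $(P \cup P',\emptyset)$ is admissible, produce the object $P \cup P'$.
Otherwise remove from the pool $h$ indices $j$ for which $(P,\{j\})$ is not admissible,
or all such indices if there are fewer than $h$.
The matches of a stage make these removals one after another, which needs no queries.

Suppose that fewer than $h$ indices were removed.
Then $(P,\{j\})$ is admissible for every $j$ left in the pool.
By (B), applied to $(P',\emptyset)$ and $(P,\{j\})$, the pair $(P',\{j\})$ is a switch for every such $j$.
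We report $P'$, with weight $|P'|$.

Suppose that $j_1,\ldots,j_h$ were removed.
Put $R_l = P \cup \{j_1,\ldots,j_l\}$, and query $(R_l,\emptyset)$ for $l = 1,\ldots,h$.
If all are admissible, produce the object $R_h$.
Otherwise let $l$ be the first index that fails.
By (A), $(R_{l-1},\{j_l\})$ is admissible.
We claim that $(R_{l-1} \cup P',\emptyset)$ is admissible too.
If not, (B) applied to $(P',\emptyset)$ and $(R_{l-1},\{j_l\})$ shows that $(P',\{j_l\})$ is a switch.
Applying (A) to $(P,\emptyset)$ and this switch,
we find that $(P \cup P',\emptyset)$ or $(P,\{j_l\})$ is admissible.
But we know that neither is.
So we can produce the object $R_{l-1} \cup P'$.

Every produced object has weight at least $2k_i$, and a stage takes two rounds.
A stage removes at most $h N_i/2 \leq N_i k_i \leq N$ indices from the pool,
so at least $\rho - (L+1)N \geq \rho/2$ indices remain there.
Put
\[
\mu = N/(256 L^2) = \Theta(\rho/L^3).
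\]
If (T) gives a heavy object, we have an admissible pair of size $\Omega(\rho/L^2)$ and are done.
Otherwise the last reports and the singletons of the pool
form a linked system in which both sides have mass at least $\mu$.

\paragraph{6.}
We finally coarsen the linked system until a large admissible pair appears.
Let $\sigma \geq 1$ be the largest size of an admissible pair found so far.
No block has size more than $\sigma$, and this will remain true.
For each power of two $\beta$, the blocks of one side with size in $[\beta,2\beta)$ form a {\em class}.
Each side has at most $L$ nonempty classes. Put $g = 2L$. We repeat the following {\em pass}.

If a side has mass less than $\mu/2$, we stop.
Otherwise choose on each side a class of mass at least $\mu/(2L)$.
If one of these has fewer than $g$ blocks, then $\sigma \geq \mu/(2Lg)$, and we are done.
Otherwise form within each of the two classes as many disjoint ordered groups of $g$ blocks as possible.

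For all groups $\pi \subseteq {\cal P}$ and $\kappa \subseteq {\cal Q}$ simultaneously, proceed as follows.
Start from $(\emptyset,\emptyset)$.
The first unused block of $\pi$ and the first unused block of $\kappa$ form a switch,
so by (A) one of them can be added to the current admissible pair.
Continue until $\pi$ or $\kappa$ is exhausted. This takes at most $2g$ rounds.
By symmetry, assume that $\pi$ is exhausted for at least half of the pairs $(\pi,\kappa)$.
Fix a group $\kappa$ against which at least half of the groups $\pi$ are exhausted,
and let $Q_l$ be the union of the first $l$ blocks of $\kappa$.

Suppose that the chosen class of ${\cal P}$ consists of $c$ blocks with size in $[\beta,2\beta)$.
Then $c\beta \geq \mu/(4L)$.
We run a tournament in which an object is a pair $({\cal B},l)$,
where ${\cal B}$ is a set of blocks of this class and $(\bigcup {\cal B},Q_l)$ is admissible.
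Its weight is $|{\cal B}|$, and different objects share no block.
The exhausted groups give the initial objects, with $k_0 = g$; there are at least $c/(4g)$ of them.

Consider a match between $({\cal B},l)$ and $({\cal B}',l')$ at stage $i$, named so that $l' \leq l$.
Write ${\cal B} = \{P_1,\ldots,P_h\}$ and $R_j = (\bigcup {\cal B}') \cup P_1 \cup \cdots \cup P_j$.
Query all $(R_j,Q_{l'})$ in one round.
If $(R_h,Q_{l'})$ is admissible, produce $({\cal B} \cup {\cal B}',l')$.
Otherwise let $j \geq 1$ be the first index for which $(R_j,Q_{l'})$ is not admissible.
Let $Q$ be {\em any} block in ${\cal Q} \setminus \kappa$.
By (A) for the switch $(P_j,Q)$, the pair $(R_{j-1},Q_{l'} \cup Q)$ is admissible.
Apply (B) to $(\bigcup {\cal B},Q_l)$ and this pair.
Since $(R_h,Q_{l'})$ is not admissible, we obtain that
\begin{equation}\label{eqn:switch}
\mbox{$(P_j \cup \cdots \cup P_h,\, Q)$ is a switch for every $Q \in {\cal Q} \setminus \kappa$.}
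\end{equation}
If $h-j+1 \geq k_i/L$, report $\{P_j,\ldots,P_h\}$, with weight $h-j+1$.
Otherwise produce $({\cal B}' \cup \{P_1,\ldots,P_{j-1}\},l')$,
whose weight is at least $2k_i - k_i/L = k_{i+1}$.

If (T) gives a heavy object, then $\sigma \geq c\beta/(256L) = \Omega(\rho/L^5)$, and we are done.
Otherwise the last reports contain at least $c/(1024L^2)$ blocks in total,
and each contains at least $g/L = 2$ blocks.
Replace the blocks of each report by their union, and delete the blocks of $\kappa$ from ${\cal Q}$.
By (\ref{eqn:switch}), the system is still linked.
Each new block lies in a component of a known admissible pair, so its size is at most $\sigma$.
This ends the pass, which took $O(L)$ rounds of $O(\rho^2)$ queries.

A completed pass moves at least $c\beta/(1024L^2) = \Omega(\rho/L^6)$ indices into higher classes,
and an index can move up at most $L$ times.
So the number $M$ of passes is $O(L^7)$, and the number of rounds is $O(L^8)$.
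A pass deletes at most $g\sigma$ indices.
Hence, if we stop because a side has mass less than $\mu/2$, then
$\sigma \geq \mu/(2gM) = \Omega(\rho/L^{11})$.
This proves Lemma~\ref{lem:star}, and with it Theorem~\ref{thm:upper}.

\section{Implications}\label{sec:implications}
Theorem~\ref{thm:lower} applies to every algorithm that works by uncrossings.
So the strongly polynomial bound of \cite[Theorem 2]{Hir16} cannot be strengthened
to $O(n^{1-\epsilon})$ rounds of polynomially many evaluations, for any $\epsilon > 0$.
The same holds for the game.
Take the family $\{X,Y_1,\ldots,Y_r\}$ of paragraph~1, and let Blue always return $Y_i$.
Legal moves keep the unique long set of the form $X(x)$ with $x \in {\cal X}$,
and Red wins only when $x$ is full.
By paragraph~2, he needs $\Omega(n/\log^2 n)$ rounds of polynomially many evaluations to find his moves,
although he knows all replies of Blue in advance.

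The lower bound is nearly attained.
\begin{Prop}\label{prop:upper}
	Let $f$ be skew-supermodular.
	\begin{itemize}
		\item[{\rm (1)}] For $6 \leq q \leq 2^n$, every insertion instance can be laminarized
		in $O(n/\log q)$ rounds of $q$ evaluations.
		\item[{\rm (2)}] If $G$ is connected and has unit costs, every integer solution can be laminarized
		in $O(n \log n)$ rounds of $O(n)$ evaluations.
	\end{itemize}
\end{Prop}
\begin{proof}
	(1) In the notation of paragraph~3, go through the at most $n$ members of ${\cal L}$ that cross $X$.
	If the current member still crosses a piece, use it with a legal resolution.
	A step needs six evaluations and has at most two outcomes.
	So one round of $6(2^h-1)$ evaluations covers all possible courses of the next $h$ steps.

	(2) The solution consists of edge-disjoint cuts.
	Each contains an edge of a fixed spanning tree, so there are fewer than $n$ of them.
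	If there are $C$ crossing pairs, a maximal set of disjoint crossing pairs has at least $C/(2n)$ members.
	Uncross all of these, using one round.
	By (C), each of these uncrossings lowers $C$ by at least one.
	Since $C < n^2$ initially, $O(n \log n)$ rounds suffice.
\end{proof}

Hirai's question about a reduction to cross-closed families is stated informally.
Our two theorems answer one precise version of it in the negative.
By a {\em reduction of depth $D$} we mean a procedure that associates
with each skew-supermodular insertion instance on $n$ vertices
an insertion instance of a cross-closed family on $n^{O(1)}$ vertices,
such that each of the following takes at most $D$ rounds of $n^{O(1)}$ evaluations of $f$:
writing down the new graph and solution; answering a membership query for the new family;
turning any laminarization of the new instance into one of the original instance.
\begin{Cor}
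	Every such reduction has depth $\Omega(n/\log^{23} n)$.
\end{Cor}
\begin{proof}
	Together with Theorem~\ref{thm:upper}, it solves skew-supermodular insertion instances
	in $O(D \log^{21} n)$ rounds of $n^{O(1)}$ evaluations. Apply Theorem~\ref{thm:lower}.
\end{proof}
The source of the difference is rule (A).
In a cross-closed family, a large switch forces a long jump between admissible pairs.
For the function of paragraph~1, the gain on the smaller short set pays for leaving ${\cal X}$,
so no jump is forced.

We finally show that, for inputs shaped like our example, the lower bound depends on integrality.
The proof uses the summation of inequalities along intervals from Hirai's strategy~\cite{Hir16}.
\begin{Prop}
	Let $f$ be skew-supermodular, and let $\lambda = \chi_Z + \sum_{i \in I} \chi_{Y_i}$ be a solution,
	where the sets satisfy {\rm ($*$)} with ${\cal S} = {\cal S}(V)$.
	Then a half-integer laminar solution of no smaller value
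	can be found in $O(\log n)$ rounds of $O(n^2)$ evaluations.
\end{Prop}
\begin{proof}
	Using all $Y_i$ with $i \in P$ by the first resolution changes the value by
	\[
	\gamma(P) = f(Z \cup W_P) - f(Z) + \sum_{i \in P} (f(U_i) - f(Y_i)).
	\]
	After one round, and by symmetry, we may assume that $\gamma(\{i\}) \geq 0$
	for $i = 1,\ldots,h$, where $h \geq |I|/2$.
	In a second round, compute $\gamma$ on all intervals $[i,j] \subseteq [1,h]$.
	For $i < j$, consider the inequality
	\begin{equation}\label{eqn:square}
	\gamma([i,j]) - \gamma([i,j-1]) \geq \gamma([i+1,j]) - \gamma([i+1,j-1]).
	\end{equation}
	Suppose that it holds for all subintervals of an interval $P$.
	Then $\gamma([i,j]) - \gamma([i,j-1]) \geq \gamma(\{j\}) \geq 0$ within $P$,
	and so $\gamma(P) \geq 0$.
	Thus, if (\ref{eqn:square}) never fails, we use $Y_1,\ldots,Y_h$ without loss
	and repeat with the remaining indices, of which there are at most $|I|/2$.

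	Otherwise take a shortest interval $[i,j]$ for which it fails,
	and put $P = [i,j-1]$ and $P' = [i+1,j]$. Then $\gamma(P),\gamma(P') \geq 0$.
	Resolve one half of the weight of $Z$ with the sets $Y_l$ $(l \in P)$,
	and the other half with the sets $Y_l$ $(l \in P')$.
	This loses no value, and puts weight $1/2$ on each of the crossing sets $Z \cup W_P$ and $Z \cup W_{P'}$.
	The failure of (\ref{eqn:square}) says that their first resolution is not legal.
	So we may replace them by their differences $W_i$ and $W_j$.
	All remaining sets have the form $Y_l$, $U_l$ or $W_l$, and hence form a laminar family.
\end{proof}
We do not know whether arbitrary inputs can be laminarized in polylogarithmically many rounds
when fractional outputs are accepted,
or whether Theorem~\ref{thm:upper} extends beyond insertion instances.

\end{document}
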